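# Band-limiting makes probabilistic modeling over permutations universal for quantum computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belis et al. proposed a quantum model over permutations that alternates Bayesian conditioning with a diffusion applied through the Quantum Fourier Transform over $\mathbb S_n$, in the hope of a super-exponential speedup. We show that the power of this circuit depends on the shape of its spectral filter. With diffusion, its output permutations can be sampled classically in polynomial time whenever its success probability is inverse polynomial. If diffusion is replaced by band-limiting, the truncation used by classical Fourier methods, the circuit becomes a universal quantum computer. Estimating a first-order marginal of its measurement distribution is then PromiseBQP-complete, with a partial assignment as the prior, observations on at most eight objects, and success probability close to one. With general efficiently computable observations and band order proportional to $n$, the model simulates circuits on $\Theta(n\log n)$ qubits. For black-box observations, classical algorithms then need $(n!)^{\Omega(1)}$ queries, while the quantum circuit has polynomial size. These are worst-case results about the truncated model, not about the exact posterior.

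## I. Introduction

Tracking identities and learning rankings both require a belief over the $n!$ arrangements of $n$ objects. Harmonic analysis on $\mathbb S_n$ sorts the information in such a belief by interaction order [1]. The filters of Kondor, Howard and Jebara [2] and of Huang, Guestrin and Guibas [3] exploit this by keeping only interactions up to an order $k$. This step, called *band-limiting*, leaves $n^{O(k)}$ coefficients.

Belis, Crognaletti, Argenton, Grossi and Schuld [4] observed that a quantum computer can dispense with the truncation. Their circuit stores the belief in amplitudes, conditions it in direct space, and diffuses it in Fourier space using the Quantum Fourier Transform (QFT) [5]. Their work belongs to a broader case for spectral methods in quantum machine learning [6]. It leaves open whether the speed of the QFT gives the model any advantage over classical algorithms that never write down the belief.

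Here we answer this question for sampling permutations, in the worst case. The untruncated circuit has no superpolynomial advantage. An advantage appears once the truncation is restored.

1. **Diffusion is classically simulable.** If the circuit of [4] succeeds with probability $P$, a rejection sampler reproduces its output in $1/P$ expected trials, or a polynomial factor more for an empirical initial state (Theorem 1). Amplitude amplification uses about $1/\sqrt P$ runs.
2. **Band-limiting is universal.** Starting from a partial assignment, a band-limited filter of order $m+4$ simulates any $m$-qubit circuit, for polynomially large $n$. Each observation involves at most eight objects, and $P$ is close to one (Theorem 2).
3. **The advantage can be super-exponential.** With observations that may involve many objects, order $k\le n/32$ provides $\Omega(k\log k)$ qubits (Theorem 3). With black-box observations, classical algorithms need $k^{\Omega(k)}$ queries (Theorem 4).

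To our knowledge, these are the first BQP-completeness result and the first unconditional query separation for spectral filtering over permutations. Earlier uses of the $\mathbb S_n$-QFT include estimating matrix elements of irreducible representations [7] and computing multiplicities [8]. Neither task is known to be BQP-hard, and both have classical algorithms in important cases [9, 10]. The hardness of character sampling in [11] rests on an average-case conjecture.

Our gates use the known principle that slowly changing projections transport a state almost without loss [12, 13]. The closest precedent is due to Burgarth et al. [14], who showed that one projection can turn commuting Hamiltonians into universal controls. In our setting the projection is prescribed by the learning problem, and the controls can only multiply amplitudes by numbers in $[0,1]$. The work lies in making a global frequency cutoff act on one chosen qubit, and in generating signs and rotations from observations alone.

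## II. Fundamentals

### A. Harmonic analysis on the symmetric group

We write $\sigma(a)$ for the position of object $a$, and give functions on $\mathbb S_n$ the $\ell_2$ norm. These functions decompose into isotypic components indexed by partitions $\lambda\vdash n$. The *band* $B_k$ is the sum of the components with $\lambda_1\ge n-k$, and $\Pi_k$ is its orthogonal projector. We use two standard facts.

**(F1)** $B_k$ is spanned by the functions that depend on the positions of at most $k$ objects [15].

**(F2)** Consider a chain $G_0\subset G_1\subset\cdots$ of symmetric groups, where $G_i$ permutes one more object $a_i$ than $G_{i-1}$. Their isotypic projectors commute, and the joint eigenspaces are indexed by Young diagrams growing one box at a time. Let $X_i$ be the sum of the transpositions in $G_i$ that move $a_i$. On each joint eigenspace, $X_i$ equals the column index minus the row index of the $i$-th added box [16].

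### B. The filtering circuit

An *observation* is a predicate $\varphi:\mathbb S_n\to\{0,1\}$. Fix a trust parameter $s\in(1/2,1]$ and put $\alpha=(1-s)/s$. Conditioning applies the diagonal operator
$$L_\varphi|\sigma\rangle=\begin{cases}|\sigma\rangle&\varphi(\sigma)=1,\\ \alpha|\sigma\rangle&\varphi(\sigma)=0.\end{cases}$$
This is the likelihood of [4] divided by its maximum $s$, which does not change the normalized state. The Born encoding of [4] only replaces $\alpha$ by $\sqrt\alpha$.

A *spectral filter* $\Phi$ multiplies component $\lambda$ by a number $c_\lambda\in[-1,1]$. From a unit vector $\psi_0$, the model computes
$$\psi_T=\Phi_TL_{\varphi_T}\cdots\Phi_1L_{\varphi_1}\psi_0,\qquad P=\|\psi_T\|^2. \tag{1}$$
Its *output distribution* is $\psi_T(\sigma)^2/P$. When the $c_\lambda$ and $\varphi_t$ are efficiently computable, the QFT and the block-encodings of [4] implement (1) with $\mathrm{poly}(n,T)$ gates and success probability $P$.

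We compare two kinds of filter.

- A *diffusion* is convolution with a probability distribution, such as the random transposition kernel of [4].
- A *flat filter of order $k$* has $c_\lambda=1$ for $\lambda_1\ge n-k$, and $|c_\lambda|\le1-1/n$ otherwise. The main example is the sharp cutoff $\Pi_k$.

When we use a flat filter, all $\Phi_t$ are equal to it. A *partial-assignment prior* is the uniform superposition of all permutations that place certain objects at prescribed positions.

### C. Classical simulation of diffusion

The following is a path-sampling argument of the kind used for Hamiltonians without a sign problem [17].

**Theorem 1.** *Suppose each $\Phi_t$ is convolution with a samplable probability distribution, and $\psi_0\ge0$. Suppose we can sample from $\psi_0/\|\psi_0\|_1$ and evaluate $\psi_0/\|\psi_0\|_\infty$. Then a classical algorithm samples the output distribution exactly in $\|\psi_0\|_1\|\psi_0\|_\infty/P$ expected trials. Each trial uses $O(T)$ samples and evaluations.*

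*Proof.* Write $\psi_T=M\psi_0$. Draw a permutation from $\psi_0/\|\psi_0\|_1$ and pass it through the factors of $M$. At a diffusion, multiply it by a sample from the kernel. At a likelihood, continue with probability equal to the diagonal entry. The trial survives and arrives at $\sigma$ with probability $\psi_T(\sigma)/\|\psi_0\|_1$.

Record $\sigma$. Pass through the factors again in reverse order, using inverses of fresh kernel samples. This reaches $\sigma'$ with probability $M(\sigma,\sigma')$. Accept with probability $\psi_0(\sigma')/\|\psi_0\|_\infty$. The probability of recording $\sigma$ and accepting is $\psi_T(\sigma)^2/(\|\psi_0\|_1\|\psi_0\|_\infty)$. ∎

The factor $\|\psi_0\|_1\|\psi_0\|_\infty$ equals one for a single permutation and for any partial-assignment prior. For the empirical state of [4], it is at most the square root of the number of data points.

## III. Constructing the universal model

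From now on $\Phi$ is any flat filter of order $k$. We first confine its action to a few objects. We then use observations to project onto planes of our choice, and turn these planes slowly to obtain gates.

### A. Encoding

Fix an integer $g\ge2$. Implied constants and degrees of polynomials may depend on $g$ and $s$, and $n$ is sufficiently large. Divide the objects into $m$ *memory objects*, $3g-1$ *helpers*, and *bystanders*. Reserve a set $R$ of $m+h$ positions for the memory. We assume
$$k=m+3g-2\le n/4,\qquad h\le n^{1/4},\qquad 8m(h+2)\le n. \tag{2}$$
Choose three further disjoint sets $H_1,H_2,H_3$ of $\lceil n^{1/4}\rceil$ positions each, and let $S=R\cup H_1\cup H_2\cup H_3$.

For a placement $\mu$ of the memory objects in $R$, the *logical state* $|\mu\rangle$ is the uniform superposition of permutations that extend $\mu$ and put every helper outside $S$. These states are orthonormal. Given $\mu$, some helper falls in $S$ with probability $O(n^{-3/4})$. The partial-assignment prior for $\mu$ therefore satisfies
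$$\|\psi_0-|\mu\rangle\|=O(n^{-3/8}). \tag{3}$$

Call a function *coarse* if it depends only on which memory objects and helpers occupy which positions of $S$. Equivalently, it is invariant under permuting the bystanders and under permuting the positions outside $S$. Spectral filters commute with both actions. Our priors and observations are coarse, so the state stays coarse throughout.

### B. Band-limiting operation

Select one memory object $a$, and let $J$ contain the other $m-1$. Put $Y=\{\sigma:\sigma(J)\subseteq R\}$. A *fiber* consists of the permutations with a given restriction $\nu=\sigma|_J$. It is a coset of the symmetric group on the objects outside $J$.

Let $\Pi'$ truncate each fiber separately to order
$$k-|J|=3g-1.$$
The next claim says that confining $J$ to $R$ uses up $|J|$ orders of the band.

**Claim 1 (Localizing the cutoff).** *Under (2), every $f$ supported on $Y$ satisfies*
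$$\|(I-\Pi')f\|\le\sqrt2\,\|(I-\Pi_k)f\|.$$
(The proof is in App. A.)

This holds for arbitrary superpositions of memory placements, which is what lets us act on one object of an entangled register.

### C. Conditioning operation

Call $a$ and the helpers *active*. Split these $3g$ objects into groups $D_1,D_2,D_3$ of size $g$, with $a\in D_1$. The *pattern* $A(\sigma)$ is the partial assignment that lists the active objects lying in $S$, with their positions. It is *full* if it lists all $3g$. On a fiber in $Y$, a coarse function is a function of the pattern.

Let $N=\lfloor n^{g/8}/3\rfloor$ and $\Lambda=\{-N,\dots,N\}^2$. There are $(1+o(1))n^{g/4}\ge|\Lambda|$ placements of $D_i$ in $H_i$. Choose distinct ones $A_i(u)$, indexed by $u\in\Lambda$.

We label every pattern by a vector in $\mathbb Z^2$. For patterns that are not full, set
$$w(A_i(u))=u,\qquad w(\{a\mapsto p\})=w_p\quad(p\in R),\qquad w(A)=0\ \text{ otherwise}.$$
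The vectors $w_p\in\Lambda$ are ours to choose. They may depend on which objects of $J$ occupy which positions of $S$. For a full pattern $U$, set
$$w(U)=-\sum_{A\subsetneq U}w(A). \tag{4}$$

We use the following $m$ observations:
$$\sigma(b)\in R\quad\text{for each }b\in J,\qquad\text{and}\qquad w(A(\sigma))\ne0. \tag{5}$$
A *round* applies each of them once, each followed by $\Phi$.

For a fiber $\nu$ in $Y$ and $\theta\in\mathbb R^2$, let $f_{\nu,\theta}$ vanish outside that fiber and be given on it by
$$f_{\nu,\theta}(A)=(-1)^{|A|}\,\theta\cdot w(A).$$
Let $K_\nu=\{f_{\nu,\theta}:\theta\in\mathbb R^2\}$ and $K=\bigoplus_\nu K_\nu$. We write $P_V$ for the orthogonal projector onto a subspace $V$.

**Claim 2 (Observations enforce linear relations).** *For any choice of the $w_p$, a sequence of $\mathrm{poly}(n)\log(1/\delta)$ rounds acts on coarse functions as $P_K$, up to operator-norm error $\delta$.*

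(The proof is in App. B.)

The observations only specify where the function should vanish. Within the band, those zeros force its remaining values to be linear in the labels. Most labeled patterns are very rare, so they impose these relations while carrying almost none of the norm.

**Claim 3 (Programmable planes).** *Fix a fiber $\nu$ in $Y$. Let $v_1,v_2$ be real orthonormal vectors supported on three positions of $R$ unused by $\nu$. Let $V_\nu$ be spanned by the two states $\sum_pv_i(p)|\nu,p\rangle$. On these positions choose $w_p\in\Lambda$ within $O(1)$ of $N(v_1(p),v_2(p))$, and elsewhere put $w_p=0$. Then $\|P_{K_\nu}-P_{V_\nu}\|=O(1/N)$.*

*Proof.* Only $O(n^{1/4})$ positions of $S$ are unused by $\nu$. A pattern of size $t$ therefore occupies a fraction $\Theta(n^{-t})$ of the fiber, and this fraction depends only on $t$. Let $Z$ be the number of permutations in the fiber with a given pattern of size one.

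Take a unit vector $\theta$ and consider $-f_{\nu,\theta}/(N\sqrt Z)$. Its restriction to the patterns $\{a\mapsto p\}$ is within $O(1/N)$ of
$$\sum_p\big(\theta_1v_1(p)+\theta_2v_2(p)\big)|\nu,p\rangle.$$
The remainder is supported on the $O(N^2)$ patterns $A_i(u)$ and on the full patterns. The full patterns together occupy a fraction $O(n^{-9g/4})$. All labels are $O(N)$, so the remainder has squared norm
$$O(N^2n^{1-g}+n^{1-9g/4})=O(N^{-2}),$$
where we used $g\ge2$. Hence the map $\theta\mapsto-f_{\nu,\theta}/(N\sqrt Z)$ is within $O(1/N)$ of an isometry onto $V_\nu$. The projectors onto the two ranges differ by $O(1/N)$. ∎

### D. Scalability: gates with little loss

A *move* consists of a memory object $a$ and an efficiently computable rule. The rule selects some placements $\nu$ of the other memory objects. To each it assigns three distinct unused positions $p,q,r\in R$ and a real $2\times2$ matrix $O_\nu$, which is the identity or a reflection.

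The move acts as $O_\nu$ on the plane spanned by $|\nu,p\rangle$ and $|\nu,q\rangle$. Its *domain* is the sum of these planes. We call $r$ the *spare position*.

**Claim 4 (Implementing a move).** *Under (2), a stream of $\mathrm{poly}(n)$ observations implements any move on its domain with error $O(n^{-g/16})$. Evaluating an observation takes polynomial time and at most one evaluation of the rule.*

*Proof.* Put $M=\lceil\sqrt N\rceil$. If $O_\nu=I-2vv^{\mathsf T}$, let $v^\perp$ be a unit vector in the same plane orthogonal to $v$. Define
$$u_\ell=\cos(\pi\ell/M)\,v+\sin(\pi\ell/M)\,|\nu,r\rangle,\qquad V_{\nu,\ell}=\operatorname{span}\{v^\perp,u_\ell\}.$$
Projecting successively onto $V_{\nu,1},\dots,V_{\nu,M}$ fixes $v^\perp$ and sends $v$ to
$$\cos^M(\pi/M)\,u_M=-(1-O(1/M))\,v.$$
If $O_\nu=I$, let every $V_{\nu,\ell}$ be the original plane.

By Claims 2 and 3, polynomially many rounds implement the $\ell$-th projection on all selected fibers at once, with error $O(1/N)$. The labels on other fibers may be arbitrary, because $P_K$ acts on each fiber separately. All operators are contractions, so the errors add up to $O(1/M+M/N)=O(n^{-g/16})$. ∎

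Together with (3), this gives the estimate used in the rest of the paper. Suppose $G$ moves, each applied within its domain, take $|\mu\rangle$ to a state $\xi$. Then the filter started from the partial-assignment prior for $\mu$ satisfies
$$\|\psi_T-\xi\|=O\big(Gn^{-g/16}+n^{-3/8}\big),\qquad T=G\cdot\mathrm{poly}(n). \tag{6}$$
Here $\psi_T$ is *unnormalized* and $\xi$ is a unit vector. An error $\varepsilon<1$ in (6) thus gives $P\ge(1-\varepsilon)^2$, and an output distribution within $O(\varepsilon)$ of that of $\xi$ in total variation.

## IV. Using the universal model

### A. Completeness with local observations

Define **Band-Limited Filtering** as the following promise problem. The input consists of $n$ in unary, an order $k$, a partial-assignment prior, observations given as Boolean circuits, an object $a$ and a position $p$. The filter is $\Pi_k$, and $P\ge1/2$ is promised. Decide whether the output probability of $\sigma(a)=p$ is at least $2/3$ or at most $1/3$.

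**Theorem 2.** *Let a circuit of $G$ Hadamard and Toffoli gates act on an $m$-qubit basis state. Let $0<\varepsilon<1$ and $n\ge C((m+G)/\varepsilon)^8$, where $C$ is a sufficiently large constant. In time $\mathrm{poly}(n)$ one can construct a partial-assignment prior and a stream of observations, each depending on at most eight objects, with the following property. For every flat filter of order $m+4$, the vector $\psi_T$ is within $\varepsilon$ of the encoded output state of the circuit.*

*Band-Limited Filtering is PromiseBQP-complete. It remains so with observations on at most eight objects and $P\ge0.99$.*

*Proof.* Take $g=2$ and $R=\{1,\dots,2m+1\}$, so that (2) holds. Encode $x\in\{0,1\}^m$ by the logical state with object $i$ at position $2i-1+x_i$.

A gate with target $i$ is one move, with $a=i$ and $(p,q,r)=(2i-1,2i,2m+1)$. The Hadamard matrix is a reflection. For a Toffoli gate, $O_\nu$ is the bit flip if both control objects are at their even positions, and the identity otherwise.

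We use the same formula for the labels on fibers that do not encode bit strings. The last observation in (5) then reads six active objects and at most two controls. The other observations read one object each. Equation (6) gives the stated error.

Hadamard and Toffoli gates are universal [18], and the acceptance probability of the circuit becomes the marginal of one object. Taking $\varepsilon$ to be a small constant proves hardness.

For membership, prepare the prior and run (1). Implement $\Pi_k$ by applying the QFT, testing $\lambda_1\ge n-k$, and applying the inverse QFT. A constant number of runs suffices. ∎

After the prior is prepared, the only non-diagonal operation in this computer is one fixed two-outcome measurement: whether the state lies in the band.

For $s<1$, the observations can also be expressed in the data format of [4]. Given a predicate on eight objects, take one noisy partial assignment for each tuple of positions that it allows. A permutation matches at most one tuple, so the product of these likelihoods is a known scalar times $L_\varphi$. Each step is therefore a batch of partial assignments, rescaled to have maximum likelihood one.

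### B. Using a constant fraction of the register

The preceding encoding stores one qubit per memory object. Using their relative order stores logarithmically many.

**Theorem 3.** *For each positive integer $c$ there is a $k_0$ such that the following holds for $k_0\le k\le n/32$. Let a circuit act on the all-zero state of at most $(k\log_2k)/5$ qubits. Suppose it has at most $n^c$ gates, each a Hadamard gate, a Toffoli gate, or an oracle $|x\rangle\mapsto(-1)^{o(x)}|x\rangle$. Then every flat filter of order $k$ simulates it with error $O(n^{-3/8})$, from a partial-assignment prior and $\mathrm{poly}(n)$ observations. Each observation can be evaluated in polynomial time with at most one oracle call.*

*Proof.* Take $g=16(c+3)$, $m=k-3g+2$ and $R=\{1,\dots,m+2\}$. Then $h=2$ and (2) holds.

*Encoding.* Let $2^b$ be the largest power of two not exceeding $m$, and identify the first $2^b$ positions with $b$-bit strings. Route their objects through a butterfly network. Its $\ell$-th layer has a switch for each pair of positions that differ only in bit $\ell$. A setting $x$ of all switches gives a permutation $\mu_x\in\mathbb S_m$, with $\mu_0$ the identity.

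After layer $\ell$, the position of an object consists of the first $\ell$ bits of its final position and the other bits of its initial position. Hence $x$ can be recovered efficiently from $\mu_x$. There are $b2^{b-1}\ge(k\log_2k)/5$ switches when $k$ is large. We encode $|x\rangle$ as $|\mu_x\rangle$, leaving unneeded switches at zero.

*Hadamard and Toffoli gates.* A gate with target $i$ acts on each pair $\{x,x\oplus e_i\}$ by the identity or a reflection. Flipping switch $i$ exchanges the final positions of the two objects that meet there. For every pair of memory objects $a<a'$, perform three moves.

1. Select the placements in which all memory objects other than $a$ lie in $\{1,\dots,m\}$, leaving one position $p$ vacant. Swap the states with $a$ at $p$ and at $m+1$.
2. Now $a$ is at $m+1$. Given the positions of all memory objects other than $a'$, two positions $p,q\le m$ are available to $a'$. The two resulting states are the images under step 1 of permutations that differ by exchanging $a$ and $a'$. If these permutations are $\mu_x$ and $\mu_{x\oplus e_i}$ for some $x$, apply the corresponding block of the gate. Otherwise apply the identity.
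3. Repeat step 1.

Position $m+2$ is the spare in all three moves. Each pair $\{x,x\oplus e_i\}$ is treated for exactly one choice of $a<a'$, so the sequence implements the gate.

*Oracle gates.* Use the planes of step 1 with $a=1$. If placing $a$ at $p$ gives $\mu_x$, apply $\operatorname{diag}((-1)^{o(x)},1)$. Otherwise apply the identity.

There are $O(n^{c+2})$ moves in total, each with error $O(n^{-c-3})$. The result follows from (6). ∎

For $k=\lfloor n/32\rfloor$, the number of logical qubits is a constant fraction of the $\log_2n!$ qubits in the register.

### C. A super-exponential separation

Suppose now that the observations are black boxes, so that a query $(t,\sigma)$ returns $\varphi_t(\sigma)$.

**Theorem 4.** *For all sufficiently large $k$ and all $n\ge32k$, there is a family of instances with filter $\Pi_k$, a fixed partial-assignment prior, $T=\mathrm{poly}(n)$ and $P\ge0.99$, with the following property. A quantum algorithm estimates a specified first-order marginal of the output distribution to within $1/10$ using $\mathrm{poly}(n)$ gates and queries. Any classical algorithm that does so with probability at least $2/3$ on every instance needs at least $k^{k/11}$ queries. For $k=\lfloor n/32\rfloor$ this is $(n!)^{\Omega(1)}$.*

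*Proof.* For phase oracles $U_1,U_2$ on $L$ qubits, let
$$F=\langle0|H^{\otimes L}U_2H^{\otimes L}U_1H^{\otimes L}|0\rangle,$$
where $H$ is the Hadamard gate. Aaronson and Ambainis [19] proved that distinguishing $F\ge3/5$ from $|F|\le1/100$ takes $\Omega(2^{L/2}/L)$ randomized queries.

Apply Theorem 3 to this circuit, with $c=2$ and $L=\lfloor(k\log_2k)/5\rfloor$. Append one move that sends object $1$ to position $m+1$ exactly when the memory placement is $\mu_0$. By (6), $P=1-O(n^{-3/8})$ and
$$\Pr[\sigma(1)=m+1]=F^2+O(n^{-3/8}).$$
An estimate to within $1/10$ distinguishes the two cases. Each query to an observation can be answered with at most one query to the original oracles. The classical cost is therefore $\Omega(2^{L/2}/L)$, which exceeds $k^{k/11}$ for large $k$. The quantum algorithm runs (1) a constant number of times. ∎

For $k=n^{\Omega(1)}$, this bound is optimal up to the constant in the exponent. Indeed, $B_k$ has dimension at most $n^{2k}$. In its Fourier basis, each entry of $\Pi_kL_\varphi\Pi_k$ is the mean, over a uniform permutation, of a quantity bounded by $n^k$. Estimating all entries by sampling solves these instances with $n^{O(k)}\mathrm{poly}(T)$ queries.

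## V. Discussion

*The shape of the filter.* Diffusion and band-limiting both suppress high frequencies, and the same QFT circuit implements either. Diffusion has a nonnegative kernel, so a classical sampler can follow it. A filter that is exactly flat on the band instead lets observations impose signed linear relations on the amplitudes. Weak diffusion can be kept alongside the cutoff: a lazy step with holding probability $p$ adds at most $2(1-p)$ to the error. Our results therefore persist when $(1-p)T$ is sufficiently small.

*Truncation and the exact posterior.* In our instances the truncated model is not an approximation to the posterior. Without diffusion, the exact posterior never leaves the support of the prior. The truncated model leaves it with probability close to one when it simulates a Toffoli gate on input $110$. Yet all truncations together discard squared norm at most $1-P$. A small amount of discarded spectral weight therefore does not certify that a band-limited filter is accurate.

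*What remains open.* The hard streams are long and designed for the reduction, so they establish no advantage on real tracking or ranking data. Our hardness results concern the measurement distribution $\psi_T^2/P$ used in [4], rather than the linear marginals reported by classical filters. Theorem 1 does not cover sampling in the Fourier basis. We do not know whether universality survives with a uniform prior, or with pairwise comparisons as the only observations.

## Appendix A: Details on the band-limiting operation

We prove Claim 1. Write $J=\{a_1,\dots,a_j\}$ with $j=m-1$. Let $G_i$ permute the objects in $J^c\cup\{a_1,\dots,a_i\}$, acting on functions by $(\tau f)(\sigma)=f(\sigma\tau)$. Let $1_Y$ denote multiplication by the indicator of $Y$.

In the decomposition (F2), $\Pi'$ selects the chains of diagrams whose initial diagram has a first row of length at least $n-k$. The projector $\Pi_k$ imposes the same condition on the final diagram. Hence $\Pi'\le\Pi_k$. On the range of $\Pi_k-\Pi'$, some step adds the box in row $1$ and column $n-k$. Thus
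$$\Pi_k-\Pi'\le\sum_{i=1}^jE_i, \tag{A1}$$
where $E_i$ projects onto the eigenspace of $X_i$ with eigenvalue $\kappa=n-k-1$.

Split $X_i=X_i'+X_i''$, where
$$X_i'=\sum_{b\notin J}(a_i\,b),\qquad X_i''=\sum_{\ell<i}(a_i\,a_\ell).$$
The operator $X_i''$ commutes with $1_Y$ and has norm at most $k-1$. Hence $\kappa-X_i''\ge n-2k\ge n/2$. From $E_i(\kappa-X_i'')=E_iX_i'$ we obtain
$$E_i1_Y=E_iX_i'1_Y(\kappa-X_i'')^{-1},\qquad\text{so}\qquad\|E_i1_Y\|\le\frac2n\|X_i'1_Y\|. \tag{A2}$$

The matrix $1_Y(X_i')^21_Y$ is symmetric and nonnegative, so its norm is at most its largest row sum. The row of $\sigma\in Y$ counts the pairs $b,b'\notin J$ with $\sigma(a_i\,b)(a_i\,b')\in Y$. If $b'\ne b$, this permutation puts $a_i$ at $\sigma(b')$, which must therefore lie in $R$. Exactly $h+1$ objects outside $J$ lie in $R$. Each $b$ thus allows at most $h+2$ choices of $b'$, and
$$\|X_i'1_Y\|^2\le n(h+2).$$
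Combining this with (A1), (A2) and (2) gives
$$\|(\Pi_k-\Pi')1_Y\|^2\le\frac{4j(h+2)}n\le\frac12.$$

Finally, let $f$ be supported on $Y$ and put $f'=(I-\Pi')f$. Since $Y$ is a union of fibers, $f'$ is also supported on $Y$. Therefore
$$\|f'\|^2=\|(I-\Pi_k)f\|^2+\|(\Pi_k-\Pi')f'\|^2\le\|(I-\Pi_k)f\|^2+\tfrac12\|f'\|^2.$$
This proves Claim 1. ∎

## Appendix B: Details on the conditioning operation

We prove Claim 2. All functions in this appendix are coarse. The operators are real, so it suffices to treat real functions. The projector $\Pi'$ preserves coarseness, because it commutes with permutations of positions and with permutations of the objects outside $J$. Let $\Omega\subseteq Y$ be the set of permutations that satisfy all observations (5).

### 1. The band on a fiber

Let $f$ be a coarse function on a fiber in $Y$, and put $z(A)=(-1)^{|A|}f(A)$. We claim that $\Pi'f=f$ if and only if
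$$\sum_{A\subseteq U}z(A)=0\quad\text{for every full pattern }U. \tag{B1}$$

Suppose $\Pi'f=f$, and take $\sigma$ in the fiber with pattern $U$. Pair the $3g$ active objects with distinct bystanders located outside $S$. This gives $3g$ disjoint transpositions, and applying one of them deletes its active object from the pattern. A function of at most $3g-1$ objects is invariant under at least one of these transpositions. Its alternating sum over the $2^{3g}$ permutations obtained from $\sigma$ is therefore zero. By (F1) the same holds for $f$, which is (B1).

Conversely, Möbius inversion expresses $f$ as a linear combination of the indicators of the events $A\subseteq A(\sigma)$. Condition (B1) says that the full patterns have coefficient zero. Every remaining indicator depends on at most $3g-1$ objects, so $\Pi'f=f$.

By (4), each $f_{\nu,\theta}$ satisfies (B1). Since $\Pi'\le\Pi_k$, every element of $K$ lies in $B_k$. It is also supported on $\Omega$.

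### 2. Small values on the zero set force linearity

Suppose $f$ satisfies (B1) on the fiber $\nu$. Let $\beta$ be the maximum of $|f(A)|$ over patterns with $w(A)=0$. Write $x\approx y$ for $|x-y|=O(\beta)$, and put $z_i(u)=z(A_i(u))$. In particular $z_i(0)\approx0$.

Take $u_1,u_2,u_3\in\Lambda$ with sum zero, and let $U=A_1(u_1)\cup A_2(u_2)\cup A_3(u_3)$. Every subpattern of $U$ other than these three has label zero, including $U$ itself. Since $U$ has only $2^{3g}$ subpatterns, (B1) gives
$$z_1(u_1)+z_2(u_2)+z_3(u_3)\approx0. \tag{B2}$$

Setting one argument to zero gives $z_i(u)\approx-z_\ell(-u)$ whenever $i\ne\ell$. Consequently $z_1(u)\approx z_2(u)\approx z_3(u)$.

Let $e$ be one of the two standard basis vectors, with $u,u+e\in\Lambda$. Applying (B2) to $(u,e,-u-e)$ gives
$$z_1(u+e)\approx z_1(u)+z_2(e).$$
Put $\theta=(z_2(e_1),z_2(e_2))$. Every point of $\Lambda$ is at most $2N$ unit steps from the origin, so
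$$z_i(u)=\theta\cdot u+O(N\beta).$$

Next, let $p\in R$ be unused by $\nu$. Take the full pattern $A_1(0)\cup A_2(-w_p)\cup A_3(0)$ and change the position of $a$ to $p$. The only subpatterns of the result that can have nonzero label are $\{a\mapsto p\}$ and $A_2(-w_p)$. Hence (B1) gives
$$z(\{a\mapsto p\})=\theta\cdot w_p+O(N\beta).$$

We have shown that $f-f_{\nu,\theta}=O(N\beta)$ on every pattern that is not full. Both functions satisfy (B1), so the bound extends to the full patterns. Each pattern occupies a fraction $\Omega(n^{-3g})$ of the fiber, including the one that attains $\beta$. Therefore
$$\operatorname{dist}(f,K_\nu)\le O(Nn^{3g/2})\,\|1_{\Omega^c}f\|. \tag{B3}$$

### 3. Combining the fibers

Let $f$ be any coarse function. Let $\eta$ be the largest of its distances to $B_k$ and to the fixed spaces of the $m$ likelihoods in (5). Put $f_1=1_\Omega f$ and $f_2=\Pi'f_1$.

Then $\|f-f_1\|\le m\eta$, so $\|(I-\Pi_k)f_1\|\le(m+1)\eta$. Claim 1 gives
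$$\|1_{\Omega^c}f_2\|\le\|f_2-f_1\|\le\sqrt2\,(m+1)\eta.$$
The function $f_2$ is supported on $Y$ and satisfies (B1) on every fiber. Summing the squares of (B3) over the fibers yields
$$\operatorname{dist}(f,K)\le\Gamma\eta,\qquad\Gamma=O(mNn^{3g/2}). \tag{B4}$$

### 4. Convergence of repeated rounds

The last step is the standard convergence argument for cyclic projections [20]. A round consists of $r=2m$ symmetric contractions $C_1,\dots,C_r$. Each has norm at most $1-\gamma$ on the orthogonal complement of its fixed space, where $\gamma=\min\{1/n,\,1-\alpha\}$. Each fixes $K$ pointwise and hence preserves $K^\perp$.

Take a unit vector $y_0\in K^\perp$ and put $y_i=C_iy_{i-1}$. Let $d_i$ be the distance from $y_{i-1}$ to the fixed space of $C_i$. Then
$$\|y_{i-1}\|^2-\|y_i\|^2\ge\gamma d_i^2,\qquad\|y_i-y_{i-1}\|\le2d_i.$$
Write $\Delta=1-\|y_r\|^2$. The distance from $y_0$ to each of the fixed spaces is at most
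$$2\sum_id_i\le2\sqrt{r\Delta/\gamma}.$$
Since $\operatorname{dist}(y_0,K)=1$, inequality (B4) implies $\Delta\ge\gamma/(4r\Gamma^2)$.

Each round therefore fixes $K$ and contracts $K^\perp$ by a factor $1-1/\mathrm{poly}(n)$. This proves Claim 2. ∎
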